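# Numerically Invertible Black-Box Flows on the Torus: Tight Auxiliary-Bit Bounds for Non-Adaptive Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossless compression with a normalizing flow needs a version of the flow that is exactly invertible at $k$-bit precision. iFlow builds one layer by layer, borrowing auxiliary bits from a uniform coder. We ask how much of the layer structure, and how many of the bits, are needed.

We consider volume-preserving $C^r$ flows on a torus of fixed dimension $d\ge2$, available only through evaluations. We require error $O(2^{-k})$ and a net coder cost of exactly zero. For $r\ge2$, among schemes making $\mathrm{poly}(k)$ non-adaptive evaluations per input, the optimal number of auxiliary bits is
$$\max\Big\{0,\ \frac d{r-1}-(d-1)\Big\}\,k+o(k).$$
Thus $C^2$ flows need about $k$ bits in total, and $C^3$ flows need none. For $r>2+\frac1{d-1}$, a constant number of evaluations gives an exact permutation of the grid, which makes Lax's approximation theorem locally computable. For $r<2$, no number of auxiliary bits suffices for $\mathrm{poly}(k)$ evaluations at $(1+o(1))k$-bit points, even adaptive ones.

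## 1 Introduction

A flow-based codec must recover its input exactly, but rounding the output of a continuous bijection creates collisions. IDF [1], iVPF [2] and iFlow [3] avoid collisions by treating each type of layer separately. The Modular Scale Transform (MST) of iFlow multiplies by $R/S$: it decodes a symbol from the uniform distribution $U(0,R)$ and encodes one with $U(0,S)$. Zhang et al. [3] present this as a way to discretize any continuous flow. Their constructions cover element-wise, autoregressive and $1\times1$ convolutional layers.

For a volume-preserving flow, neither layers nor a coder are needed in principle. Lax [4] proved that some permutation of the grid approximates the flow, with error $O(2^{-k})$ if the flow is Lipschitz. However, this permutation comes from a global matching. McLachlan [5] observed that, outside compositions of shears, one apparently has to tabulate it.

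We show that the table is unnecessary for smooth flows, and we find the price of lower smoothness. Put
$$r_*=2+\frac1{d-1},\qquad \alpha(r)=\max\Big\{0,\frac d{r-1}-(d-1)\Big\}.$$
The following results concern volume-preserving flows on the $d$-torus, with error $O(2^{-k})$ and zero net coder cost.

| Smoothness | Auxiliary bits | Evaluations we use | Lower bound applies to |
|---|---|---|---|
| $r>r_*$ | $0$ | $O(1)$ | |
| $r=r_*$ | $0$ | $k^{O(1)}$ | |
| $2\le r<r_*$ | $(\alpha(r)+o(1))k$ | $k^{O(1)}$ | $2^{o(k)}$ non-adaptive queries |
| $1\le r<2$ | no number suffices | | $2^{o(k)}$ adaptive value queries at $(1+o(1))k$-bit points |

We also extend MST to black-box $C^2$ flows on the torus that need not preserve volume. The extension makes two coder calls for the entire flow.

## 2 Numerically Invertible Black-Box Flows

### 2.1 Invertibility in Discrete Space

Fix $d\ge2$, $r\ge1$ and $\Lambda>0$. Implied constants may depend on them, and $k$ is sufficiently large. Running times assume that $r$ is rational. Write $N=2^k$ and $[R]=\{0,\dots,R-1\}$. Logarithms have base 2.

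A *flow* is a diffeomorphism $f$ of $\mathbb R^d$ with $f-\mathrm{id}$ periodic under $\mathbb Z^d$, so that it acts on the torus. Using Hölder norms for non-integer $r$, let
$$\mathcal F_r=\{f:\ \det J_f=1,\ \|f-\mathrm{id}\|_{C^r}\le\Lambda\}.$$

A *scheme with $\log R$ auxiliary bits* is a deterministic query algorithm that, for every $f\in\mathcal F_r$, computes a bijection $(x,y)\mapsto(z,y')$ of $\mathbb Z_N^d\times[R]$. Its output is a Borel function of the answers to its queries.

- Its *error* is the largest torus distance between $z/N$ and $f(x/N)$.
- Queries are counted per input, and there is no preprocessing of $f$.
- It is *non-adaptive* if its query locations depend only on $(x,y)$.

A codec decodes $y$ and encodes $y'$ with the same distribution $U(0,R)$, so the net cost is zero. Bits used to dequantize the data are a separate expense and are not counted here.

### 2.2 From Flows to Integer Fluxes

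Identify $x\in\mathbb Z_N^d$ with the cube $(x+[0,1]^d)/N$. A *flux* on a cubical grid assigns a number to each oriented facet and changes sign with the orientation. Equivalently, it is a network flow between adjacent cubes. Its *divergence* at a cube is the total outward flux. Floors of fluxes are taken on positively oriented facets.

For dyadic $h\ge N^{-2}$, interpolate $f-\mathrm{id}$ on each cube of side $h$ with degree 4 in each variable. Use the nodes $(h/4)\mathbb Z^d$ and values rounded to $O(k)$ bits. Adding the identity gives a continuous map $G$. For $2\le r\le4$, the standard interpolation bounds are
$$\|G-f\|_\infty=O(h^r),\qquad \|J_G-J_f\|_\infty=O(h^{r-1}).\tag1$$

For two maps $G,H$, define
$$\beta(G,H)=\sum_{j=1}^d(-1)^{j-1}(G_j-H_j)\,dH_1\wedge\dots\wedge dH_{j-1}\wedge dG_{j+1}\wedge\dots\wedge dG_d .$$
Its differential telescopes to $(\det J_G-\det J_H)\,dx$. Hence, on every dyadic grid,
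$$\Phi(\sigma)=N^d\int_\sigma\beta(G,\mathrm{id})\quad\text{satisfies}\quad \operatorname{div}\Phi(Q)=N^d\int_Q(\det J_G-1).\tag2$$
These integrals are rational and can be computed exactly.

The first proposition expresses rounding collisions through $\Phi$. The second removes collisions that can be expressed through a bounded flux. All proofs are in the Appendix.

**Proposition 1.** *Suppose $f,f^{-1},G$ are $O(1)$-Lipschitz and $\|G-f\|_\infty=O(1/N)$. Each $z\in\mathbb Z_N^d$ can be given a* home *$x$ with $z/N=f(x/N)+O(1/N)$ so that the following holds. If $\nu(x)$ counts the points whose home is $x$, there is an integer flux $F$ with*
$$\operatorname{div}F=\nu-1,\qquad F=\Phi+O(1).$$
*The points whose home is $x$, and $F$ at $x$, are computed from $G$ within distance $O(1/N)$ of $x/N$.*

Let $R$ be a power of two. Regard $\mathbb Z_N^d\times[R]$ as $R$ *layers*, with vertical edges joining consecutive layers. For a power of two $B$, partition it into *blocks* of shape $B\times\dots\times B\times\min(B,R)$.

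**Proposition 2.** *Place $O(1)$ inputs and $O(1)$ outputs at each vertex. Suppose the number of outputs minus the number of inputs is the divergence of an integer flux $\Theta=O(1)$. Suppose also that, for all large constant $B$, each block holds a number of inputs at least a fixed positive fraction of its volume. Then inputs and outputs can be matched bijectively within distance $O(1)$, using only data within distance $O(1)$.*

### 2.3 A Multivariate Modular Scale Transform

**Proposition 3.** *Let $f$ be a flow with $\|f-\mathrm{id}\|_{C^2}\le\Lambda$ and $\det J_f\ge1/\Lambda$. Let $S\le N$ be a power of two exceeding a suitable constant. There are integers $R(x)=S\det J_f(x/N)+O(1)$ and a bijection*
$$\pi:\{(x,i):i\in[R(x)]\}\to\mathbb Z_N^d\times[S]$$
*with error $O(2^{-k})$. Both $R(x)$ and $\pi$ take $O(1)$ evaluations of $f$ and $k^{O(1)}$ time. The inverse also uses one evaluation of $f^{-1}$.*

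**Algorithm 1: Multivariate MST**

| Forward | Inverse |
|---|---|
| 1. Decode $i$ with $U(0,R(x))$. | 1. Decode $y$ with $U(0,S)$. |
| 2. $(z,y)\gets\pi(x,i)$. | 2. $(x,i)\gets\pi^{-1}(z,y)$. |
| 3. Encode $y$ with $U(0,S)$. | 3. Encode $i$ with $U(0,R(x))$. |

The codelength is $\log S-\log R(x)=-\log\det J_f(x/N)+O(1/S)$. Taking $S=N$ makes the last term $O(2^{-k})$. The corresponding bound for non-linear layers in [3] is at best $O(2^{-k/2})$.

For volume-preserving $f$, Algorithm 1 gives $R(x)=S+O(1)$. The rest of the paper concerns exact equality, which is needed if the coder is to be removed.

## 3 Exact Bijections via Recursive Tiling

**Theorem 4.** *For $r\ge2$, the class $\mathcal F_r$ has a non-adaptive scheme with error $O(2^{-k})$, time $k^{O(1)}$, and at most $\alpha(r)k+O(1)$ auxiliary bits. It evaluates $f$ at $k^{O(1)}$ points of precision $k+O(\log k)$. Moreover:*

***P1.*** *If $r\ge r_*$, it uses no auxiliary bits. If $r>r_*$, it makes $O(1)$ evaluations.*

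***P2.*** *If $r>2$ and $(\alpha(r)+\varepsilon)k$ auxiliary bits are allowed for a fixed $\varepsilon>0$, then $O(1)$ evaluations suffice, with constants depending on $\varepsilon$.*

*The inverse costs $O(1)$ forward runs and one evaluation of $f^{-1}$.*

We need a bounded integer flux with divergence $\nu-1$. The flux $F$ of Proposition 1 has this divergence, but it can be of order $N$. We replace it in three steps.

**Algorithm 2: Recursive Tiling**

1. **Gather.** Partition the torus into cells whose total surplus is $O(1)$. Move each surplus to one *terminal* in its cell.
2. **Shrink.** Divide each surplus equally among smaller copies of the whole torus, which tile the original. Terminals are placed so that different cells use different grid lines.
3. **Coarsen.** Within each copy, merge neighbouring cells and replace their surpluses by those of a coarser interpolant. Return to Step 2.

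The recursion ends with a torus consisting of one cell, whose surplus is zero. Different levels use different residue classes of grid lines. Each edge therefore carries information about only $O(1)$ cells, which can be identified from its coordinates.

## 4 Lower Bounds

**Theorem 5.** *Let $2\le r<r_*$ and $\varepsilon>0$. There is $c>0$ such that, for large $k$, every non-adaptive scheme for $\mathcal F_r$ with at most $2^{ck}$ queries and error at most $2^{-(1-c)k}$ uses at least $(\alpha(r)-\varepsilon)k$ auxiliary bits. This holds even if each query reveals $f$ and $f^{-1}$ on a ball of radius $2^{-k}$.*

A bijection moves equally many states into and out of a slab. With few auxiliary bits, the states near the slab's boundary leave most small cells unexamined, and we hide a source of volume in one of them. Integrality forces the net number of crossings to stay zero. Accuracy forces it to register the source on average.

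The next bound allows adaptivity and any number of auxiliary bits.

**Theorem 6.** *Let $1\le r<2$ and $k'\ge k$. Every scheme for $\mathcal F_r$ that asks for at most $q\ge1$ values of $f$ or $f^{-1}$, at points of $2^{-k'}\mathbb Z^d$, has error $\Omega\big(q^{-2r}2^{-(r-1)k'}\big)$.*

For $r=1$ this bound does not decrease with the precision. No fixed number of value queries therefore gives vanishing error on all of $\mathcal F_1$.

## 5 Related Work

IDF, iVPF and iFlow [1–3] need access to the layers of the flow. Local bits-back coding [6] handles black-box flows by using the Jacobian to code a $d$-dimensional Gaussian, and its net cost is approximate. Algorithm 1 takes its coder interface from MST [3].

Kloeden and Mustard [7] construct Lax permutations by tabulation. Earn and Tremaine [8] and Scovel [9] study lattice versions of symplectic maps. We know of no earlier construction with error $O(2^{-k})$ and $2^{o(k)}$ evaluations for a class of finite smoothness. Local algorithms for approximate matching, such as [10], may leave vertices unmatched and so do not give bijections.

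Proposition 2 adapts the passage from bounded integer flows to bijections in Marks and Unger's circle squaring [11]. The rounding used there, and recently in [12], works through regions of unbounded size. Recursive tiling takes the place of that step.

We also borrow several standard tools: the cellular approximation behind the cubical cup product, Raviart–Thomas interpolation, dimension-order routing, Elias's prefix code, the merging of balls used for vortices, and Gaussian shift estimates. Theorem 6 uses the local-consistency argument familiar from the pigeonhole principle.

## 6 Conclusions and Discussions

For non-adaptive black-box schemes on the torus, smoothness determines the auxiliary bits of an exact bijection to first order. With two bounded derivatives, the regularity assumed in iFlow's error analysis, $(1+o(1))k$ bits are necessary and sufficient. With three, the coder can be removed.

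Our constants grow at least exponentially with $d$, so we do not propose an image codec. Theorem 5 requires exactly zero net cost, and Proposition 3 shows that it fails if a small cost is tolerated. We have not proved Theorem 5 for adaptive schemes, and that case remains open.

## References

[1] E. Hoogeboom, J. Peters, R. van den Berg, M. Welling. Integer discrete flows and lossless compression. NeurIPS 2019.

[2] S. Zhang, C. Zhang, N. Kang, Z. Li. iVPF: Numerical invertible volume preserving flow for efficient lossless compression. CVPR 2021.

[3] S. Zhang, N. Kang, T. Ryder, Z. Li. iFlow: Numerically invertible flows for efficient lossless compression via a uniform coder. NeurIPS 2021.

[4] P. Lax. Approximation of measure preserving transformations. *Comm. Pure Appl. Math.* 24, 1971.

[5] R. McLachlan. Area preservation in computational fluid dynamics. arXiv:math/9907025.

[6] J. Ho, E. Lohn, P. Abbeel. Compression with flows via local bits-back coding. NeurIPS 2019.

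[7] P. Kloeden, J. Mustard. Construction of permutations approximating Lebesgue measure preserving dynamical systems under spatial discretization. *Int. J. Bifurcation and Chaos* 7, 1997.

[8] D. Earn, S. Tremaine. Exact numerical studies of Hamiltonian maps: Iterating without roundoff error. *Physica D* 56, 1992.

[9] J. C. Scovel. On symplectic lattice maps. *Phys. Lett. A* 159, 1991.

[10] E. Cohen, M. Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024.

[11] A. Marks, S. Unger. Borel circle squaring. *Ann. of Math.* 186, 2017.

[12] S. Unger, N. Varadarajan, F. Weilacher. $G_\delta$ circle squaring. arXiv:2601.19039.

## Appendix A: Proofs

### A.1 Comparing Two Fluxes

**Lemma 7.** *Let $G,H,G',H'$ be continuous, $O(1)$-Lipschitz, and piecewise polynomial on boxes. Suppose their differences from the identity have a common period, and $|G-G'|,|H-H'|\le\delta$. There is an explicit periodic $(d-2)$-form $\psi$ such that every facet $\sigma$ satisfies*
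$$\int_\sigma\big(\beta(G,H)-\beta(G',H')\big)=\int_{\partial\sigma}\psi+O(\delta\operatorname{area}\sigma).$$
*The constant does not depend on the period or on the size of $G-H$.*

*Proof.* Each term of $\beta$ has the form $\phi\,du_1\wedge\dots\wedge du_{d-1}$, with $\phi$ periodic. Change its functions one at a time. Changing $\phi$ contributes a form of size $O(\delta)$. Changing $u_i$ by $\Delta$ contributes, up to sign,
$$\phi\,d\Delta\wedge\omega=d(\phi\Delta\,\omega)-\Delta\,d\phi\wedge\omega,$$
where $\omega$ is the product of the other differentials. The last term is $O(\delta)$. Let $\psi$ be the signed sum of the forms $\phi\Delta\,\omega$, and apply Stokes' theorem box by box. Interior boundaries cancel by continuity. ∎

Write $\operatorname{curl}\lfloor\psi\rfloor$ for the following flux: round the integral of $\psi$ over each positively oriented $(d-2)$-face, then take the signed sum over $\partial\sigma$. It is integer, has zero divergence, and equals $\int_{\partial\sigma}\psi+O(1)$.

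### A.2 Propositions 1–2

**Proposition 1.** Rescale so that grid cubes have side 1, and put $U(x)=NG(x/N)$. Let
$$\lambda_i(t)=\min\{1,\max\{0,d\cdot t-i+1\}\}.$$
This function varies only in *slot* $i$, the interval $[(i-1)/d,i/d]$. On the cube $x+[0,1]^d$, let $P_i(x+t)$ be the multilinear interpolant of the vertex values $\lfloor U_i\rfloor$, evaluated at $(\lambda_i(t_1),\dots,\lambda_i(t_d))$. Build $I$ from the identity in the same way. Both maps are continuous and $O(1)$-Lipschitz, and $P-U$ and $I-\mathrm{id}$ are $O(1)$.

*An integer flux.* Subdivide a facet into boxes of side $1/d$. On each box, $P_i$ and $I_i$ depend only on the free coordinates lying in slot $i$. They are integer constants if there are none.

The $j$-th term of $\beta(P,I)$ vanishes on the box unless every slot other than $j$ is occupied. There are $d-1$ free coordinates, so each such slot then holds exactly one, and slot $j$ is empty. Up to sign, the integral is the integer $P_j-I_j$ times a product of integer increments. Thus $F_0(\sigma)=\int_\sigma\beta(P,I)$ is an integer flux.

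Apply Lemma 7 to $(P,I)$ and $(U,\mathrm{id})$. The integer flux $F_1=F_0-\operatorname{curl}\lfloor\psi\rfloor$ equals $\Phi+O(1)$. Since $\det J_I$ has integral 1 on each cube,
$$\operatorname{div}F_1(x)=\int_{x+[0,1]^d}\det J_P-1.$$

*Homes.* At each boundary point of a cube, some slot is empty, so some coordinate of $P$ is an integer. The topological degree of $P$ on the cube $x$ is therefore constant over each open cube $z+(0,1)^d$. Call it $\deg(x,z)$. The degree formula and the boundedness of $P-\mathrm{id}$ give, respectively,
$$\sum_z\deg(x,z)=\int_{x+[0,1]^d}\det J_P,\qquad \sum_x\deg(x,z)=1.$$
A nonzero degree requires $z=Nf(x/N)+O(1)$. The degree depends only on the bounded integer vectors $\lfloor U\rfloor-z$ at the vertices of $x$, so it can be read from a finite table.

Let the home of $z$ be the lexicographically least $x\in\mathbb Z^d$ with $\deg(x,z)\ne0$. This rule commutes with translation by $N\mathbb Z^d$. All cubes of nonzero degree over $z$ lie within distance $O(1)$ of each other, because $f^{-1}$ is Lipschitz.

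Send $\deg(x,z)$ units from the home of $z$ to each such $x$, correcting the coordinates in order. The resulting flux is $O(1)$ and has divergence $\nu(x)-\sum_z\deg(x,z)$. Adding it to $F_1$ gives $F$. ∎

**Proposition 2.** The flux entering a block is $O(1/B)$ times its volume. Choose a constant $B$ so that this is at most the number of inputs in the block. Since
$$\text{outputs}=\text{inputs}+\text{outflow}-\text{inflow},$$
each block owns enough outputs to supply its outflow. In a fixed order, it hands that many of its own outputs to its neighbours. Every block then holds equally many inputs and outputs, and matches them in a fixed order. ∎

### A.3 Correctness of the Multivariate MST (Proposition 3)

Take $h=4/N$. By (1) and (2),
$$j(x):=1+\operatorname{div}\Phi(x)=\det J_f(x/N)+O(1/N).$$
For $0\le y\le S$, put $u_y=y+\operatorname{div}\lfloor y\Phi\rfloor=yj+O(1)$, and define $R(x)=u_S(x)$. Put $s_y=\min\{\lfloor yj\rfloor,R\}$ for $y<S$, and $s_S=R$.

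Use $S$ layers. Place the input $(x,i)$ at $(x,y)$ when $s_y(x)\le i<s_{y+1}(x)$. Place the output $(z,y)$ in layer $y$ at the home of $z$. Since $j$ is bounded above and below, the density conditions of Proposition 2 hold.

In layer $y$, use the flux $F-\lfloor(y+1)\Phi\rfloor+\lfloor y\Phi\rfloor$. From layer $y-1$ to layer $y$, send $u_y-s_y$, which vanishes for $y=0$ and $y=S$. Both fluxes are $O(1)$. Their total divergence is $\nu-(s_{y+1}-s_y)$, so Proposition 2 gives $\pi$.

To invert, use $f^{-1}(z/N)$ and $y$ to list the $O(1)$ candidate inputs, and run $\pi$ on each. ∎

### A.4 Correctness of Recursive Tiling (Theorem 4)

**Parameters.** We may assume $r\le4$. Fix $0\le\eta\le\min\{r-2,1/(d-1)\}$. For each level $a\ge0$, set
$$p_a=2^{\lfloor\eta a\rfloor},\qquad R_a=2^{\lfloor(1-(d-1)\eta)a\rfloor},\qquad n_a=p_a^{d-1}R_a\asymp2^a.$$
With $t=\lfloor\log(a+1)\rfloor$, let
$$w_a=2^{2t+1},\qquad \xi_a=2^t+2^{t+1}(a+1-2^t)<w_a.$$
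The classes $X_a=\xi_a+w_a\mathbb Z$ are disjoint: the lowest nonzero bit of a member gives $t$, and the next $t$ bits give $a$.

Put $L_a=w_ap_an_a$, and let $A$ be the last level with $L_A\le N$. We use $R=R_A$ layers, and redefine $L_{A+1}=N$ and $R_{A+1}=R$. Then
$$\log R\le\frac{1-(d-1)\eta}{1+\eta}\,k+O(1).\tag3$$
Partition the state space into *$a$-tiles*, which are translates of $[L_a]^d\times[R_a]$ and have volume $V_a=L_a^dR_a$. Each $(a+1)$-tile consists of $O(1)$ $a$-tiles.

Let $G_a$ be the interpolant with mesh $h_a=1/(\kappa_an_a)$. Here $\kappa_a=1$ if $\eta<r-2$, and $\kappa_a=w_a^d$ if $\eta=r-2$. Since $w_a\le2(a+1)^2$, both cases give
$$V_an_a^{-d}h_a^{r-1}=w_a^dp_an_ah_a^{r-1}=O(1).\tag4$$

An *$a$-cell* is a cube of side $1/n_a$, indexed by $c\in[n_a]^d$. On the grid of $a$-cells, define
$$F_a(\sigma)=\Big\lfloor V_a\int_\sigma\beta(G_a,\mathrm{id})\Big\rfloor,\qquad m_a=\operatorname{div}F_a.$$
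By (1), (4) and $\det J_f=1$, we have $m_a=O(1)$. Each value takes $O(\kappa_a^d)$ evaluations. Also $m_0=0$, because $n_0=1$.

**Terminals.** For an $a$-cell $c$, write $\sum_ic_i\bmod n_a$ in mixed radix as
$$(b_1,\dots,b_{d-1},y(c))\in[p_a]^{d-1}\times[R_a].$$
Set $b_d=\sum_{i<d}b_i\bmod p_a$ and $\mathrm{addr}_i(c)=p_ac_i+b_i$.

*Any $d-1$ address coordinates, together with $y(c)$, determine $c$.* They give the missing digit, hence $\sum_ic_i\bmod n_a$, hence the missing coordinate of $c$.

For $\ell\in\{a,a+1\}$, the terminal of $c$ in an $\ell$-tile has relative layer $y(c)$ and relative coordinates
$$\xi_a+(L_\ell/L_a)\,w_a\,\mathrm{addr}_i(c).$$
All its spatial coordinates lie in $X_a$, and it lies in the tile's scaled copy of $c$. Let $\mu_{a,\ell}$ place the mass $(V_\ell/V_a)m_a(c)$ at this terminal, for every $c$ and every $\ell$-tile.

All paths below correct the spatial coordinates in order and then the layer.

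**Step 1: Gather.** Take $G=G_A$. Proposition 1 applies by (1) and (4), and provides $F$ and $\nu$. On the grid of $A$-cells, put
$$C^y=\lfloor y\Phi\rfloor\quad(0\le y<R),\qquad C^R=(V_{A+1}/V_A)F_A.$$
Then $C^y=y\Phi+O(1)$, and $\operatorname{div}C^y=O(1)$ by (4).

We refine $C^{y+1}-C^y$ to an integer flux $F^y=\Phi+O(1)$ on the finest grid, with each cell's divergence concentrated at the position of its terminal in the $(A+1)$-tile. Note that $\operatorname{div}\Phi=O(1)$ on every dyadic subcube of a cell, by (1), (2) and (4).

Suppose the current integer flux is $\Phi+e$. Halve the grid as follows.

1. Divide the flux on each old facet $\sigma$ among its subfacets $\sigma'$. Use integers $\Phi(\sigma')+2^{1-d}e(\sigma)+O(1)$ with the correct sum.
2. Let $\sigma'$ be a new facet inside a cube $Q$, and let $\sigma^\pm$ be the parallel facets of $Q$, all positively oriented. Give $\sigma'$ the value $\lfloor\Phi(\sigma')+2^{-d}(e(\sigma^-)+e(\sigma^+))\rfloor$.
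3. Each child $Q'$ now has divergence $\operatorname{div}\Phi(Q')+2^{-d}\operatorname{div}e(Q)+O(1)$. This is $O(1)$ regardless of $\|e\|_\infty$. The discrepancies from the desired divergences are integers with sum zero. Correct them along a fixed spanning tree of the children.

The new error is at most $2^{1-d}\|e\|_\infty+O(1)$, so it stays bounded. One value of $F^y$ is computed by following at most $k$ nested cubes of one cell.

In layer $y$, use the flux $F-F^y$. At the terminal position of $c$, send
$$\operatorname{div}C^y(c)-\mathbf 1[y>y(c)]\operatorname{div}C^R(c)$$
from layer $y-1$ to layer $y$. This amount vanishes for $y=0$ and $y=R$. The combined flux is $O(1)$ and has divergence $\nu-1-\mu_{A,A+1}$.

**Step 2: Shrink, for $0\le a\le A$.** In every $(a+1)$-tile, send $m_a(c)$ from the terminal of $c$ to the terminal of $c$ in each constituent $a$-tile. The divergence is $\mu_{a,a+1}-\mu_{a,a}$.

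A horizontal edge of such a path reveals $y(c)$ and $d-1$ address coordinates. A vertical edge reveals all $d$ address coordinates. In either case the edge determines $c$, so it lies on $O(1)$ identifiable paths. The spatial coordinates that are constant along the edge lie in $X_a$.

**Step 3: Coarsen, for $1\le a\le A$.** Apply Lemma 7 to $(G_a,\mathrm{id})$ and $(G_{a-1},\mathrm{id})$. On the grid of $(a-1)$-cells, define the integer flux
$$E(\sigma)=\sum_{\sigma'\subset\sigma}F_a(\sigma')-\frac{V_a}{V_{a-1}}F_{a-1}(\sigma)-\operatorname{curl}\lfloor V_a\psi\rfloor(\sigma).$$
By (1) and (4), $E=O(1+V_an_a^{1-d}h_a^r)=O(1)$. Moreover,
$$\operatorname{div}E(c')=\sum_{c\subset c'}m_a(c)-\frac{V_a}{V_{a-1}}m_{a-1}(c').$$

In every $a$-tile, send $m_a(c)$ from the terminal of $c$ to that of its parent. Send $E(\sigma)$ between the terminals on the two sides of $\sigma$, continuing into the next tile when $\sigma$ lies on the tile's boundary. The divergence is $\mu_{a,a}-\mu_{a-1,a}$.

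Each path stays within two adjacent scaled $(a-1)$-cells and within the layers of its tile. So every edge again lies on $O(1)$ identifiable paths. Its constant spatial coordinates lie in $X_a\cup X_{a-1}$.

**Completion.** Add all the fluxes. The divergences telescope to $\nu-1-\mu_{0,0}=\nu-1$.

Since $d\ge2$, every edge has a constant spatial coordinate. This coordinate belongs to at most one class $X_a$, so only $O(1)$ levels contribute. The total flux is therefore $O(1)$. Each value takes $k^{O(1)}$ time and $O(\kappa_A^d)$ evaluations, at locations determined by the edge.

Place each input $(x,y)$ at itself and each output $(z,y)$ in layer $y$ at the home of $z$. Proposition 2 gives the scheme, and inversion works as in A.3.

Finally, choose $\eta=\min\{r-2,1/(d-1)\}$. The coefficient in (3) is then $\alpha(r)$. If $r\ge r_*$ then $R=1$, and if $r>r_*$ then $\kappa_a=1$. This proves the main statement and P1. For P2, take $\eta$ slightly smaller. ∎

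### A.5 The Auxiliary-Bit Bound (Theorem 5)

Write $\alpha=\alpha(r)$. We may assume $\varepsilon<\alpha$. Suppose that $R\le N^{\alpha-\varepsilon}$. Choose a power of two $n\asymp N^{1/(r-1)-\varepsilon/(2d)}$, and set
$$T=N^c,\qquad D=T^{4d+6},\qquad K=DN^{d-1}/n^d,\qquad M=RN^{d-1},$$
with $c$ chosen so that $D=N^{\varepsilon/(8d)}$. Then
$$Dn^{r-1}=o(N),\qquad D^2=o(n),\qquad MD^2=o(n^d).\tag5$$

**Step 1: The hard flows.** In this proof, $\Phi$ is an arbitrary real flux on the grid of cells of side $1/n$. Call it a *circulation* if its divergence vanishes. Call it *admissible* if $|\Phi|\le Kn$ and its values on adjacent parallel facets differ by at most $K$.

In each cell, define the $j$-th component of a vector field by interpolating linearly in $x_j$ between the values $n^{d-1}N^{-d}\Phi$ on the two facets normal to $e_j$. Mollify at radius $1/n$ to obtain $v$. For an admissible circulation, $v$ is divergence-free, and
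$$\|v\|_\infty\le D/N,\qquad \|\nabla^mv\|_\infty=O(Dn^{m-1}/N)\quad(m\ge1).$$
The derivative bound holds because, within distance $O(1/n)$, the unmollified field differs from a constant by $O(D/(Nn))$.

By (5), $\|v\|_{C^r}=o(1)$, so the time-one map $f_\Phi$ of $v$ belongs to $\mathcal F_r$. Its trajectories have length $o(1/n)$. Each query therefore depends on $O(1)$ fixed values of $\Phi$.

**Step 2: Counting crossings.** Let $\Omega=\{x:0\le x_1<N/2\}$. Index by $i$ the $2N^{d-1}$ intersections of its boundary hyperplanes with grid lines parallel to $e_1$. Let $\sigma_i$ be the half-open facet containing $i$, oriented outward, and put $\phi_i=(n/N)^{d-1}\Phi(\sigma_i)$. Then $\sum_i\phi_i$ is the net flux $\operatorname{out}(\Phi)$ out of the slab.

Consider an input $w=(x,y)$ on the line of $i$, at signed distance $t(x)\in[-3D,3D]$ from $i$, positive outward. Let $z$ be its spatial output under $f_\Phi$, and define
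$$X_w=\mathbf 1[x\in\Omega]-\mathbf 1[z\in\Omega],\qquad \hat X_w=\mathbf 1[x\in\Omega]-\mathbf 1[t(x)+\phi_i<0].$$
No other input can cross the boundary. Bijectivity gives
$$X(\Phi):=\sum_wX_w(\Phi)=0\quad\text{for every admissible circulation.}\tag6$$

Both $X_w$ and $\hat X_w$ depend on a fixed set of $O(T)$ facets, which we take to include $\sigma_i$. Extend $X_w$ to every $\Phi$ that agrees on this set with some admissible circulation. For all other $\Phi$, put $X_w=\hat X_w$.

For an admissible circulation, the outward displacement of $x$ in grid steps is $\phi_i+O(D/n+D^2/N)=\phi_i+O(1)$. Hence, for every $\Phi$, we have $X_w=\hat X_w$ unless $|t(x)+\phi_i|=O(T)$. Also $\sum_x\hat X_{(x,y)}=\phi_i+O(1)$ whenever $|\phi_i|\le D$.

Let $(Y_\ell)$ list the functions $X_w-\hat X_w$ together with, for each $(i,y)$, the function
$$\Big(\sum_x\hat X_{(x,y)}-\phi_i\Big)\mathbf 1[|\phi_i|\le D].$$
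There are $O(MD)$ of them. Each is $O(1)$ and depends on a fixed set $\mathcal S_\ell$ of $O(T)$ facets. For $X_w-\hat X_w$, we use the set chosen above. We have
$$\sum_\ell Y_\ell^2=O(MT)\ \text{ for all }\Phi,\qquad X=R\operatorname{out}(\Phi)+\sum_\ell Y_\ell\ \text{ for admissible }\Phi.\tag7$$

**Step 3: A random background.** View a flux as $d$ functions on $\mathbb Z_n^d$. With $\Delta$ the lattice Laplacian, put
$$\mathcal L=n^{-2}-\Delta,\qquad \|\Phi\|_*^2=\langle\Phi,\mathcal L^{1+d/2}\Phi\rangle.$$
Let $W$ be the Gaussian circulation with density proportional to $\exp(-\|W\|_*^2/2\gamma^2)$, where $\gamma=K/\log^2N$.

Conditioning a Gaussian on a subspace does not increase variances. The eigenvalues of $\mathcal L$ are comparable to $(1+|j|)^2/n^2$, for integer $j\in[-n/2,n/2)^d$. So a value of $W$ has variance
$$O\Big(\gamma^2n^2\sum_j(1+|j|)^{-d-2}\Big)=O(\gamma^2n^2),$$
and a difference of adjacent values has variance
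$$O\Big(\gamma^2\sum_j(1+|j|)^{-d}\Big)=O(\gamma^2\log n).$$
Thus $2W$ is admissible except with probability $N^{-\omega(1)}$.

Write $\|Y_\ell\|$ for the $L^2$ norm of $Y_\ell(W)$. By (7) and Cauchy–Schwarz,
$$\sum_\ell\|Y_\ell\|=O(M\sqrt{DT}).\tag8$$
For a circulation $\theta$, the likelihood ratio of $W+\theta$ with respect to $W$ has variance $e^{\|\theta\|_*^2/\gamma^2}-1$. If $\|\theta\|_*\le\gamma$, it follows that
$$|\mathbb EY_\ell(W+\theta)-\mathbb EY_\ell(W)|\le2\|Y_\ell\|\,\|\theta\|_*/\gamma.\tag9$$

**Step 4: Hiding a source.** Measure distances in cell sides. Let $a$ be the centre of a uniformly random cell in the slab, and let $b=a+(n/2)e_1$. Let $\rho_\ell$ be the distance from $\mathcal S_\ell$ to $\{a,b\}$.

Choose three paths from $a$ to $b$, independently given $a$. Each follows shortest segments through a uniformly random point of the torus. Their signed facet crossings define bounded fluxes $P_1,P_2,P_3$, each with divergence $\mathbf 1_a-\mathbf 1_b$.

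A facet at distance $\rho$ from $\{a,b\}$ is crossed by a given path with probability $O(\rho^{1-d})$, by a solid-angle bound. The averages of $\rho^{-d}$ and $\rho^{2-2d}$ over $a$ are $O(n^{-d}\log n)$. So $\mathcal S_\ell$ meets two paths with probability $O(T^2n^{-d}\log n)$. For any constant $C$, the event $\rho_\ell<CT$ has probability $O(T^{d+1}n^{-d})$.

By (5), a union bound, (8) and Markov's inequality, we can fix $a$ and the paths so that:

- no $\mathcal S_\ell$ meets two of the paths;
- every $\rho_\ell$ is at least $CT$, for a large constant $C$;
- we have
$$\sum_\ell\|Y_\ell\|\rho_\ell^{-d}=O\big(M\sqrt{DT}\,Tn^{-d}\log N\big).\tag{10}$$

Let $u$ be the gradient of a difference of Green's functions on the torus, with $\operatorname{div}u=\delta_a-\delta_b$. At distance $\rho$ from $\{a,b\}$, it satisfies $|\nabla^mu|=O(\rho^{1-d-m})$. Its facet integrals form a bounded flux $U$ with divergence $\mathbf 1_a-\mathbf 1_b$ and $\operatorname{out}(U)=1$. Put $\tau=K/N$.

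**Step 5: The crossing count ignores the source.** Suppose $2W$ is admissible. No $X_w$ depends on two paths, so
$$X\Big(W+\tau U-\sum_jt_jP_j\Big)=X(W+\tau U)+g_1(t_1)+g_2(t_2)+g_3(t_3)$$
for integer-valued functions $g_j$ with $g_j(0)=0$. When $t_j\ge0$ and $\sum_jt_j=\tau$, the argument on the left is an admissible circulation. Both sides then vanish by (6).

Let $0\le t\le\tau/2$. Comparing $(t,0,\tau-t)$ with $(0,t,\tau-t)$ gives $g_1(t)=g_2(t)$. Comparing $(2t,0,\tau-2t)$ with $(t,t,\tau-2t)$ then gives $g_1(2t)=2g_1(t)$. The integer $g_1(\tau)$ is thus divisible by every power of two, so it is zero.

The choice $(\tau,0,0)$ now gives $X(W+\tau U)=0$. By (6) and (7), $\sum_\ell Y_\ell(W+\tau U)=-R\tau$ and $\sum_\ell Y_\ell(W)=0$. Taking expectations,
$$\sum_\ell\big(\mathbb EY_\ell(W+\tau U)-\mathbb EY_\ell(W)\big)=-R\tau\pm N^{-\omega(1)}.\tag{11}$$

**Step 6: The left side of (11) is too small.** Fix $\ell$ and write $\rho=\rho_\ell$. We construct a circulation $\theta_\ell$ that agrees with $U$ on $\mathcal S_\ell$ and satisfies
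$$\|\theta_\ell\|_*=O(T^{2d+1}\rho^{-d}).\tag{12}$$

Centre a ball of radius $s=\rho/(C'T)$ at each facet of $\mathcal S_\ell$. Choose $C'$ so that the radii sum to at most $\rho/(8d)$. Taking $C$ large ensures $s\ge2d$. Repeatedly replace two intersecting balls by a containing ball whose radius is at most the sum of theirs. The final balls are disjoint, embedded in the torus, and at distance at least $\rho/2$ from $\{a,b\}$.

On each ball, the Poincaré lemma gives a primitive $\zeta$ of the flux form of $u$, with $|\nabla^m\zeta|=O(\rho^{2-d-m})$. Take a cutoff $\chi$ supported in the ball, equal to 1 except within $s/2$ of its boundary, with $|\nabla^m\chi|=O(s^{-m})$. Let $\theta_\ell$ consist of the facet integrals of the sum of the forms $d(\chi\zeta)$.

This is a circulation, and it agrees with $U$ on $\mathcal S_\ell$. It is supported on $O(\rho^d)$ facets, and its differences of order $m$ are $O(T^{m+1}\rho^{1-d-m})$. For $\lambda\ge0$ we have $\lambda^{1+d/2}\le\rho^{-d-2}(1+(\rho^2\lambda)^{2d})$. Using also $\rho=O(n)$,
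$$\|\theta_\ell\|_*^2\le\rho^{-d-2}\big(\|\theta_\ell\|_2^2+\rho^{4d}\|\mathcal L^d\theta_\ell\|_2^2\big)=O(T^{4d+2}\rho^{-2d}).$$
This proves (12).

Now $Y_\ell(W+\tau U)=Y_\ell(W+\tau\theta_\ell)$ and $\|\tau\theta_\ell\|_*\le\gamma$. By (9), (10) and (12), the left side of (11) is
$$O\Big(\frac\tau\gamma\,T^{2d+2}M\sqrt{DT}\,n^{-d}\log N\Big)=O\Big(R\tau\,\frac{\log^3N}{\sqrt T}\Big)=o(R\tau).$$
Since $\tau\ge N^{-O(1)}$, this contradicts (11). ∎

### A.6 Flows with Fewer than Two Derivatives (Theorem 6)

Put $N'=2^{k'}$, $m=2q+2$ and $\kappa=c\,m^{-2r}(N')^{1-r}$, with $c>0$ small. Consider the map
$$g(x)=x+\kappa\sin(2\pi x_1)e_1+\frac{e_2}{2N'},$$
which does not preserve volume. Let $\Gamma=(\mathbb Z/N')^d$.

**Claim.** *On any set of at most $m$ points of $\Gamma\cup g^{-1}(\Gamma)$, the map $g$ agrees with some $f\in\mathcal F_r$.*

Let $\lambda(t)=u\cos2\pi t+u'\sin2\pi t$, with $(u,u')$ uniform in a small disc of constant radius. Give each point $p$ the *height* $p_2+\lambda(p_1)\bmod1$.

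Consider a pair whose first coordinates are at torus distance $\Delta>0$. Its height difference has density $O(1/\Delta)$. By a union bound, we can fix $\lambda$ so that every such pair has height gap $\Omega(\Delta/m^2)$.

If $\Delta<1/(2N')$, one point of the pair lies in $\Gamma$ and the other in $g^{-1}(\Gamma)$. Their second coordinates differ by at least $1/(2N')$. As $\lambda$ is $\frac12$-Lipschitz, their height gap is at least $1/(4N')$. In all cases, the gap is therefore $\Omega(\max\{\Delta,1/N'\}/m^2)$.

Define a periodic function $s$ whose value at the height of $p$ is $\kappa\sin2\pi p_1$. Join consecutive heights by a rescaled fixed smooth step that is flat at both ends. The jump for a pair is $O(\kappa\Delta)$, so
$$\|s\|_{C^r}=O\big(\kappa m^{2r}(N')^{r-1}\big)=O(c).$$
Write $g_1(t)=t+\kappa\sin2\pi t$. Let $f$ be the composition of three additive couplings, applied in this order:
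$$x_2\gets x_2+\lambda(x_1),\qquad x_1\gets x_1+s(x_2),\qquad x_2\gets x_2-\lambda(g_1^{-1}(x_1))+\tfrac1{2N'}.$$
It agrees with $g$ on the given points. It belongs to $\mathcal F_r$ when the disc and $c$ are small enough. This proves the claim.

Now answer all queries according to $g$. For any two inputs, the claim gives one $f\in\mathcal F_r$ that agrees with both runs and with $g$ at both inputs. The resulting map on states is therefore injective. It also approximates $g$ within the scheme's error $\delta$.

All states with $x_1/N\in[\frac14,\frac34]$ are sent to states with $z_1/N\in[\frac14+\kappa-\delta,\frac34-\kappa+\delta]$. If $\delta<\kappa$, the second set is strictly smaller than the first, which contradicts injectivity. Hence $\delta\ge\kappa$. ∎
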